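# The price of anarchy with ON/OFF valves: A sharp inequality between *selfish*, *discrete*, and *continuous* transport times

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential flow network can be operated selfishly, by an optimal schedule of ON/OFF valves, or by an optimal setting of continuous valves. Let $t_s\ge t_d\ge t_{cv}$ be the corresponding times needed to meet a given demand. For branched networks, Kurian and Narasimhan bounded $t_d/t_{cv}$ and $t_s/t_{cv}$. In their extremal networks, however, selfish operation is already an optimal ON/OFF schedule. *How much can scheduling alone gain?*

We consider networks with one source, $N$ sinks at a common potential, valves on the terminal edges, and potential drop $\Delta H=kQ^n$ with $k>0$ and $n>1$. For branched networks we prove
$$t_s^{\,n+1}\le N^{\,n-1}\,t_d\,t_{cv}^{\,n},$$
and the coefficient $N^{n-1}$ is best possible. A family of examples shows that this inequality and the known depth bound describe all possible ratios between the three times, up to a factor of 9. In particular, the worst case of $t_s/t_d$ is of order $N^{(n-1)/(n+1)}$. For $n=2$ it lies between $(1-o(1))(2N/9)^{1/3}$ and $N^{1/3}$. If loops are allowed, the worst case is of order $N$.

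## 1. Introduction

When all valves of a water network are open, the flows are rarely proportional to the demands. The simplest response is to let each consumer draw water until its demand is met. An operator can improve on this *selfish* operation by scheduling the existing ON/OFF valves (see [4] for scheduling methods), and can improve further by installing continuous valves. The two steps have very different costs, so it is useful to know how much each can achieve.

Kurian and Narasimhan [1], extending a three-pipe result of Velmurugan et al. [2], showed that both $t_d/t_{cv}$ and $t_s/t_{cv}$ are at most $m^{1-1/n}$ in a branched network of depth $m$, and that these bounds are tight. Das et al. [3] studied $t_d/t_{cv}$ numerically for sinks at different heads. Groß et al. [5] compared time-varying and stationary gas flows in a different model, in which nodes may buffer flow. I have found no earlier work on the worst case of the third ratio, $t_s/t_d$. It inherits the upper bound of [1], but equals 1 in the extremal networks of that paper. The present paper shows that the inherited bound cannot be improved as a function of the depth, but can be improved by a power of the number of sinks. It finds the best such power, and determines up to a constant factor how the gains from scheduling and from continuous valves restrict each other.

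## 2. Problem statement

### 2.1 System description

The model is that of [1]. The network is a tree whose root is the source and whose $N$ leaves are the sinks. Its depth $m$ is the largest number of edges between the source and a sink. Units are chosen so that the source has head 1 and every sink has head 0. The head loss across an edge $e$ carrying flow $Q_e$ is
$$\Delta H_e=k_eQ_e^{\,n},\qquad k_e>0,\quad n>1 .$$
The networks with zero resistances used in [1] appear here as limits. For $n=1$, the bound of [1] already shows that the three times coincide.

Each sink $a$ has a demand $D_a>0$ and a valve at the downstream end of its terminal edge. An ON/OFF valve is either closed or causes no head loss. A continuous valve can absorb any non-negative head. A *state* is a setting of the valves, together with the resulting vector $q$ of flows into the sinks. A *schedule* is a finite sequence of states, with durations, that delivers exactly $D$. Loops are allowed only in Section 3.5 and Appendix D.

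### 2.2 Problem description

Let $t_{cv}$ and $t_d$ be the shortest durations of a schedule with continuous and with ON/OFF valves. As in [1], *selfish operation* means that all valves are open at the start, and each is closed when its demand has been met. Let $t_s$ be the duration of this schedule. Define
$$\mathbf P=\frac{t_s}{t_d},\qquad \mathbf R=\frac{t_d}{t_{cv}} .$$
Here $\mathbf P$ is the price of anarchy with ON/OFF valves, $\mathbf R$ is the ratio studied in [1], and $\mathbf{PR}$ is the price of anarchy with continuous valves. Two questions are addressed.

$\mathcal P1$: *How large can $\mathbf P$ be in a network of a given size?*

$\mathcal P2$: *Which values of $\mathbf P$ and $\mathbf R$ can occur together?*

## 3. Results

### 3.1 A trivial bound for P

Merging edges in series reduces the depth to at most $N$. The result of [1] therefore gives
$$1\le \mathbf P\le \mathbf{PR}\le \min(m,N)^{1-1/n}. \tag{1}$$
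The following results show how far (1) can be improved. Theorem 1 is proved in Appendix B, Theorems 2 and 3 in Appendix C, and Theorem 4 in Appendix D.

### 3.2 The three operational times satisfy a sharp inequality

**Theorem 1.** *For every branched network of Section 2.1 and every demand,*
$$t_s^{\,n+1}\le N^{\,n-1}\,t_d\,t_{cv}^{\,n},\qquad\text{that is,}\qquad \mathbf P^{\,n+1}\mathbf R^{\,n}\le N^{\,n-1}. \tag{2}$$
*For each $N$ and $n$, the coefficient $N^{n-1}$ cannot be reduced.*

### 3.3 Up to a constant factor, there is no other restriction on P and R

**Theorem 2.** *Let $m,N$ be positive integers, and let $p,r\ge1$ satisfy*
$$pr\le m^{1-1/n},\qquad p^{\,n+1}r^{\,n}\le N^{\,n-1}.$$
*There is a branched network of depth at most $m$ with at most $N$ sinks, and a demand, for which*
$$p/9\le\mathbf P\le 9p,\qquad r/9\le \mathbf R\le 9r .$$

### 3.4 The worst case of P grows as $N^{(n-1)/(n+1)}$

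Put $\alpha=(n-1)/(n+1)$ and
$$\kappa_n=\Big(\frac{2n}{n+1}\Big)^{2/(n+1)}\ \sup_{c>0}\frac{(1+c^n)^{1/n}-1}{c^{\,1+\alpha}} .$$
Taking $c=2$ shows that $\kappa_n>1/4$. For $n=2$ the supremum is attained at $c=\sqrt8$, and $\kappa_2=(2/9)^{1/3}\approx0.606$.

**Theorem 3.** *(i) The supremum $\mathbf P^*(N)$ of $\mathbf P$ over branched networks with at most $N$ sinks, and over all demands, satisfies*
$$(\kappa_n-o(1))\,N^{\alpha}\le \mathbf P^*(N)\le N^{\alpha},$$
*where $n$ is fixed and $o(1)\to0$ as $N\to\infty$.*

*(ii) The supremum of $\mathbf P$ over branched networks of depth $m$, with any number of sinks and any demand, is exactly $m^{1-1/n}$.*

### 3.5 With loops, the worst case of P is linear in N

Keep all assumptions of Section 2.1, but allow any connected graph in which the sinks are leaves. Each edge then carries flow from its higher head to its lower head.

**Theorem 4.** *For every $n>1$ and every even $N$, the supremum of $\mathbf P$ over such networks with $N$ sinks, and over all demands, lies between $N/4$ and $N$.*

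## 4. Discussion

### 4.1 Comparing the new bound with the trivial bound

Since $\mathbf P\ge1$, inequality (2) implies $\mathbf{PR}\le N^{1-1/n}$, so it contains the part of (1) that depends on $N$. For $\mathbf P$ itself, it lowers the exponent from $1/2$ to $1/3$ when $n=2$. In a branched water network with $n=1.85$ and 100 sinks, no ON/OFF schedule is more than 3.95 times faster than selfish operation. The corresponding figure from (1), with no restriction on depth, is 8.3.

### 4.2 The gains from scheduling and from continuous valves compete

If $\mathbf R$ is within a factor $C$ of its worst case $N^{1-1/n}$, then (2) gives $\mathbf P\le C^{n/(n+1)}$. Thus scheduling is of little use in *every* branched network that nearly attains this worst case. The two gains cannot both exceed $N^{(n-1)/(2n+1)}$, and by Theorem 2 both can be of this order.

### 4.3 Taking turns at a junction imitates a continuous valve

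The examples of Appendix C start from the main line with widely separated resistances used in [1]. Each side sink is replaced by a group of sinks with narrow connections. When the whole group draws water, it removes much of the head from the main line. When its members take turns, the group behaves like one throttled sink. The order of $\mathbf P^*(N)$ is therefore attained by a purely local rule: only one sink draws at each junction.

### 4.4 Limits of the results

The leading constant in Theorem 3(i) is only located between $\kappa_n$ and 1. The examples use resistances of very different sizes, so they describe worst cases and not typical networks. Sinks at different heads are not covered.

# Appendices

## A. Preliminary results

For a vector $q$ indexed by the sinks, let $Q_e(q)$ be the sum of $q_a$ over the sinks downstream of $e$. The first proposition restates the observation of [1] that continuous valves can be kept at one setting.

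**Proposition 1.** *In a branched network,*
$$t_{cv}=\max_a\Big(\sum_{e\text{ on the path to }a}k_e\,Q_e(D)^n\Big)^{1/n}.$$

*Proof.* Denote the right side by $\|D\|$. A vector $q\ge0$ is realized by continuous valves exactly when the head left at each valve is non-negative, that is, when $\|q\|\le1$. By Minkowski's inequality, a schedule of duration $t$ satisfies $\|D\|\le t$. The single state $D/\|D\|$ gives equality. ∎

For $y\geq0$ put
$$\varphi(y)=(1+y^n)^{1/n},\qquad f(y)=\frac{\varphi(y)-1}{y},\qquad f(0)=0,\quad f(\infty)=1 .$$
The function $\varphi$ is increasing, convex and 1-Lipschitz. Hence $f$ increases continuously from 0 to 1. Also,
$$1-1/y\le f(y)\le y^{\,n-1}. \tag{3}$$

**Proposition 2.** *For all $u,y\ge0$,*
$$\big(\varphi(u+y)-\varphi(u)\big)^{n+1}\le\big(\varphi(y)-1\big)\big((u+y)^n-u^n\big).$$

*Proof.* Assume $y>0$ and let $\delta=\varphi(u+y)-\varphi(u)$, so that $0<\delta\le y$. Since $\varphi(u)\ge1$,
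$$(u+y)^n-u^n=(\varphi(u)+\delta)^n-\varphi(u)^n\ge(1+\delta)^n-1 .$$
Let $\varepsilon=\varphi(\delta)-1$. Then $0<\varepsilon\le\delta$ and $(1+\varepsilon)^n-1=\delta^n$. The function $((1+x)^n-1)/x$ is increasing, so
$$\frac{\delta^n}{\varepsilon}\le\frac{(1+\delta)^n-1}{\delta}.$$
Combining the two displays with $\varepsilon\le\varphi(y)-1$ proves the claim. ∎

## B. An upper bound on the time of selfish operation

The proof uses two linear functions of the flows. The first, $L$, gives a lower bound on $t_d$. The second, $\Lambda$, gives a lower bound on $t_{cv}$. The last step shows that they cannot both be small at any moment of selfish operation.

### B.1 An identity along a main line

Fix a sink $b$, and let $v_0,v_1,\dots,v_\ell=b$ be the path to it from the source. Let $k_i$ and $Q_i$ be the resistance and flow of its $i$th edge, and put $K_i=k_1+\dots+k_i$.

For $1\le i<\ell$, let $A_i$ be the set of sinks whose paths leave the main line at $v_i$. Put $A_\ell=\{b\}$. Sinks whose paths leave at the source play no part. For $a\in A_i$ with $i<\ell$, let $\rho_a$ be the sum of the resistances between $v_i$ and $a$. Define
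$$\gamma_a=(K_i/\rho_a)^{1/n},\qquad \gamma_b=\infty .$$

Consider an ON/OFF state. Let $h_i$ be the head at $v_i$, with $h_\ell$ measured just upstream of the valve, and let $H_i=h_i^{1/n}$. As the resistances are positive, $H_i>0$ for $i<\ell$. For $1\le i<\ell$ and $a\in A_i$, put
$$z_i=\frac{K_i^{1/n}Q_{i+1}}{H_i},\qquad y_a=\frac{K_i^{1/n}q_a}{H_i},\qquad Y_i=\sum_{a\in A_i}y_a .$$
If $a$ is open, the head $h_i$ is lost entirely between $v_i$ and $a$. Each edge on that path carries at least $q_a$ and at most $\sum_{a'\in A_i}q_{a'}$. Therefore
$$y_a\le\gamma_a\le Y_i\qquad\text{for every open }a\in A_i . \tag{4}$$

Let $G_i=(h_i+K_iQ_i^n)^{1/n}$ for $1\le i\le\ell$, so that $G_1=1$. For $i<\ell$ we have $G_i=H_i\varphi(z_i+Y_i)$. The relation $h_i=h_{i+1}+k_{i+1}Q_{i+1}^n$ gives $G_{i+1}=H_i\varphi(z_i)$. Summing the differences,
$$1=G_\ell+\sum_{i=1}^{\ell-1}H_i\big[\varphi(z_i+Y_i)-\varphi(z_i)\big]. \tag{5}$$
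Here $G_\ell\ge K_\ell^{1/n}q_b$, with equality when $b$ is open.

### B.2 A lower bound on $t_d$

Define the linear function
$$L(q)=\sum_{i=1}^{\ell}\sum_{a\in A_i}f(\gamma_a)\,K_i^{1/n}q_a .$$
In an ON/OFF state, (4) and the convexity of $\varphi$ give, for $i<\ell$,
$$\sum_{a\in A_i}f(\gamma_a)y_a\le f(Y_i)Y_i=\varphi(Y_i)-1\le\varphi(z_i+Y_i)-\varphi(z_i).$$
By (5), $L(q)\le1$ in every ON/OFF state. Hence, for any choice of $b$,
$$L(D)\le t_d . \tag{6}$$

### B.3 A lower bound on $t_{cv}$

Define
$$\nu_i=\sum_{j=i}^{\ell}\frac{|A_j|}{K_j},\qquad \Lambda(q)=\sum_{i=1}^{\ell}k_i\,\nu_i^{1-1/n}\,Q_i(q).$$
Exchanging the order of summation gives $\sum_ik_i\nu_i=\sum_j|A_j|\le N$. By Hölder's inequality and Proposition 1,
$$\Lambda(D)\le\Big(\sum_ik_i\nu_i\Big)^{1-1/n}\Big(\sum_ik_iQ_i(D)^n\Big)^{1/n}\le N^{1-1/n}\,t_{cv}. \tag{7}$$

### B.4 Every ON/OFF state with $b$ open satisfies $L\Lambda^n\ge1$

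For $i<\ell$, order $A_i$ arbitrarily. Let $u_a$ be $z_i$ plus the sum of $y_{a'}$ over the sinks $a'$ that precede $a$ in $A_i$. Put
$$d_a=H_i\big[\varphi(u_a+y_a)-\varphi(u_a)\big],\qquad l_a=H_i\big[\varphi(y_a)-1\big],\qquad g_a=H_i\big[(u_a+y_a)^n-u_a^n\big]^{1/n}.$$
For the sink $b$, put $d_b=l_b=g_b=K_\ell^{1/n}q_b$.

Since $b$ is open, (5) states that $\sum_a d_a=1$. The first inequality in (4) gives $\varphi(y_a)-1=f(y_a)y_a\le f(\gamma_a)y_a$, so $\sum_a l_a\le L(q)$.

We next show that $\sum_a g_a\le\Lambda(q)$. With $\nu_{\ell+1}=Q_{\ell+1}=0$, summation by parts gives
$$\Lambda(q)=\sum_{i=1}^{\ell}K_i\big(\nu_i^{1-1/n}Q_i-\nu_{i+1}^{1-1/n}Q_{i+1}\big).$$
The term $i=\ell$ equals $g_b$. For $i<\ell$, write $W=K_i\nu_{i+1}$, so that $K_i\nu_i=W+|A_i|$. The $i$th term is then
$$H_i\big[(W+|A_i|)^{1-1/n}(z_i+Y_i)-W^{1-1/n}z_i\big].$$
Since $z_i^n+\sum_{a\in A_i}(g_a/H_i)^n=(z_i+Y_i)^n$, Hölder's inequality gives
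$$W^{1-1/n}z_i+\sum_{a\in A_i}\frac{g_a}{H_i}\le(W+|A_i|)^{1-1/n}(z_i+Y_i).$$
So the $i$th term is at least $\sum_{a\in A_i}g_a$, as required.

Finally, Proposition 2 states that $d_a^{\,n+1}\le l_ag_a^n$. Another application of Hölder's inequality gives
$$1=\sum_ad_a\le\sum_a l_a^{\frac1{n+1}}g_a^{\frac n{n+1}}\le L(q)^{\frac1{n+1}}\Lambda(q)^{\frac n{n+1}}. \tag{8}$$

### B.5 Proof of Theorem 1

Choose $b$ to be a sink that closes last in selfish operation. Then (8) holds for the selfish flow $q(t)$ at every time $t<t_s$. The functions $L$ and $\Lambda$ are linear, and $\int_0^{t_s}q(t)\,dt=D$. Integrating (8) and using Hölder's inequality,
$$t_s\le L(D)^{\frac1{n+1}}\Lambda(D)^{\frac n{n+1}}.$$
Substituting (6) and (7) proves (2). Sharpness is shown in Section C.2. ∎

## C. Branched networks that approach the bounds

### C.1 A family of networks

Fix an integer $M\ge1$ and positive numbers $X_1,\dots,X_M$. For each $j<M$, fix a number $\gamma_j>0$ and an integer $w_j\ge1$. For $0<\sigma<1$, build the following network of depth $M$.

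- The main line is $v_0,\dots,v_M$, and the total resistance from the source to $v_j$ is $K_j=\sigma^{-nj}$ for $j\geq1$.
- For $1\le j<M$, a group of $w_j$ sinks is attached to $v_j$. Each has a terminal edge of resistance $K_j/\gamma_j^n$ and demand $\sigma^jX_j/w_j$.
- The node $v_M$ is a sink with demand $\sigma^MX_M$.

Put $c_j=w_j\gamma_j$ for $j<M$, and $\gamma_M=c_M=\infty$. With $1/\infty=0$, define
$$\tau(\gamma)=\max_{1\le j\le M}\Big[\sum_{i\le j}f(\gamma_i)X_i+\frac{X_j}{\gamma_j}\Big]. \tag{9}$$

**Proposition 3.** *As $\sigma\to0$ with all other parameters fixed,*
$$t_s\to\tau(c),\qquad \sum_jf(\gamma_j)X_j\le t_d\le\tau(\gamma)+o(1),\qquad t_{cv}^{\,n}\to\max_j\Big[\sum_{i\le j}X_i^n+\Big(\frac{X_j}{c_j}\Big)^n\Big].$$

*Proof.* The limit of $t_{cv}$ follows from Proposition 1. The lower bound on $t_d$ is (6) with $b=v_M$.

Suppose first that every $w_j=1$. In an ON/OFF state, let $\sigma^jx_j$ be the flow into sink $j$. The flow along the main line is non-increasing, so $K_jQ_j^n\le1$, that is, $Q_j\le\sigma^j$. Hence $\sigma^{-j}Q_j=x_j+O(\sigma)$. As $k_j/K_j\to1$,
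$$h_{j-1}=h_j+x_j^n+o(1),$$
uniformly over the finitely many states. If sink $j$ is closed then $x_j=0$, and if it is open then $H_j=x_j/\gamma_j$. In both cases
$$H_{j-1}=H_j+f(\gamma_j)x_j+o(1).$$
Summing these relations from $H_0=1$ gives
$$\sum_{i\le j}f(\gamma_i)x_i+\frac{x_j}{\gamma_j}\le1+o(1),$$
with equality when sink $j$ is open. Now integrate over the selfish schedule. Every bracket in (9) is at most $(1+o(1))t_s$, with equality for a sink that closes last. Thus $t_s\to\tau(\gamma)$.

For general $w_j$, the members of a group receive equal flows under selfish operation and close together. The group acts as one sink with parameter $c_j$, so $t_s\to\tau(c)$. If the members are instead served one after another, the group acts as one sink with parameter $\gamma_j$. Doing this in all groups is an ON/OFF schedule, and its duration tends to $\tau(\gamma)$. ∎

### C.2 The coefficient in Theorem 1 is sharp

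Take $M=N$, $w_j=1$ and $X_j=1$. Let $\sigma\to0$ and then $\gamma_j\to\infty$. This is the extremal family of [1]. By Proposition 3, $t_s$ and $t_d$ tend to $N$, and $t_{cv}$ tends to $N^{1/n}$. Hence $t_s^{n+1}/(t_d\,t_{cv}^n)\to N^{n-1}$. ∎

### C.3 Proof of Theorem 2

Let $M_0=(pr)^{n/(n-1)}$ and $M=\lceil M_0/3\rceil$. Then $M_0/3\le M\le M_0\le m$.

If $p>1$, choose $\gamma$ with $f(\gamma)=1/p$. If $p=1$, choose $\gamma=2$. By (3), in both cases
$$\frac1{2p}\le f(\gamma)\le\frac1p,\qquad \frac1\gamma\le p^{1/(n-1)}.$$
Take every $X_j=1$. For $j<M$, take $\gamma_j=\gamma$ and $w_j=w=\lceil2/\gamma\rceil\le3p^{1/(n-1)}$. Since
$$(M-1)w<M_0\,p^{1/(n-1)}=(p^{n+1}r^n)^{1/(n-1)}\le N,$$
the number of sinks, $(M-1)w+1$, is at most $N$.

We have $c_j\ge2$, so $f(c_j)\ge1/2$. We also have $\max(1,1/\gamma)\le p^{1/(n-1)}\le M_0/p\le3M/p$. Up to errors that vanish as $\sigma\to0$, Proposition 3 now gives
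$$\frac M2\le t_s\le M,\qquad \frac M{2p}\le t_d\le\frac{4M}p,\qquad t_{cv}=M^{1/n}.$$
Because $pr/3\le M^{1-1/n}\le pr$, it follows that $p/8\le\mathbf P\le2p$ and $r/6\le\mathbf R\le4r$, up to vanishing errors. Any sufficiently small $\sigma$ proves the theorem. ∎

### C.4 Proof of Theorem 3

The upper bound in (i) follows from (2), since $\mathbf R\ge1$. The upper bound in (ii) is (1).

For the lower bounds, choose numbers $1=\beta_0>\beta_1>\dots>\beta_M=0$ and set
$$X_j=(\beta_{j-1}-\beta_j)^{1/n},\qquad \gamma_j=X_j/\beta_j^{1/n}.$$
Then $f(\gamma_j)X_j=\beta_{j-1}^{1/n}-\beta_j^{1/n}$ and $X_j/\gamma_j=\beta_j^{1/n}$. Every bracket in (9) equals 1, so $\tau(\gamma)=1$. By Proposition 3,
$$\liminf_{\sigma\to0}\mathbf P\ge\tau(c)\ge\sum_{j=1}^Mf(c_j)X_j . \tag{10}$$

For (ii), take $M=m$ and $\beta_j=1-j/m$, and let every $w_j\to\infty$. The right side of (10) tends to $\sum_jX_j=m^{1-1/n}$.

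For (i), fix a number $c>0$. Take $\beta_j=(1-j/M)^2$ and, for $j<M$, $w_j=\lceil c/\gamma_j\rceil$. Writing $i=M-j$,
$$X_j=\Big(\frac{2i+1}{M^2}\Big)^{1/n},\qquad \frac1{\gamma_j}=\Big(\frac{i^2}{2i+1}\Big)^{1/n}.$$
As $M\to\infty$, the sum of the $X_j$ and the number of sinks $N_M$ satisfy
$$\sum_jX_j\sim 2^{1/n}\frac n{n+1}M^{1-1/n},\qquad N_M=c\sum_j\frac1{\gamma_j}+O(M)\sim c\,2^{-1/n}\frac n{n+1}M^{1+1/n}.$$
Note that $(1+1/n)\alpha=1-1/n$ and $(1+\alpha)/n=1-\alpha=2/(n+1)$. Since $f(c_j)\ge f(c)$, inequality (10) gives
$$\mathbf P^*(N_M)\ge(1-o(1))\,\frac{f(c)}{c^{\alpha}}\Big(\frac{2n}{n+1}\Big)^{2/(n+1)}N_M^{\alpha}.$$
The function $\mathbf P^*$ is non-decreasing and $N_{M+1}/N_M\to1$, so the estimate extends to all large $N$. Taking the supremum over $c$ proves (i). ∎

## D. Networks with loops

Write $\psi(x)=\operatorname{sign}(x)|x|^{1/n}$. The flow from $u$ to $v$ along an edge $e$ is $k_e^{-1/n}\psi(h_u-h_v)$. In each ON/OFF state, the heads at the junctions minimize a strictly convex energy. They are therefore unique, and they lie in $[0,1]$.

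### D.1 The upper bound

Opening more valves cannot raise the head at any junction. Otherwise, let $U$ be the set of junctions whose heads rise. Every edge from $U$ to a junction outside $U$, or to the source, would carry strictly more flow out of $U$. Such an edge exists, and no terminal edge at $U$ would carry less. This contradicts flow balance on $U$.

Consequently, opening more valves cannot increase the flow into a sink that was already open, and cannot decrease the outflow of the source. Let $C(S)$ be the total flow when exactly the set $S$ is open. In a state with open set $B$, the flow into $S$ is at most $C(S\cap B)\le C(S)$. Hence $\sum_{a\in S}D_a\le t_d\,C(S)$, and a selfish phase with open set $S$ lasts at most $t_d$. There are at most $N$ phases, so $\mathbf P\le N$.

### D.2 A subnetwork in which no single input has much influence

This step adapts the failure of subadditivity for nonlinear harmonic measures on trees, shown by Kaufman, Llorente and Wu [6]. A direct proof of what is needed follows.

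Let $F(y_1,y_2,y_3)$ be the unique root $y$ of $\sum_i\psi(y_i-y)=0$. The function $F$ is non-decreasing in each argument and commutes with every affine map of the real line. Moreover,
$$F(1,0,0)=\theta:=\frac1{1+2^n}<\frac13 .$$

Fix an integer $E\ge1$. A *pyramid* has one node for each triple $(i_1,i_2,i_3)$ of non-negative integers with sum less than $E$. The three *inputs* of a node are obtained by increasing one coordinate by 1. A triple with sum $E$ is identified with external input 1, 2 or 3, according to the position of its largest coordinate. Ties are broken arbitrarily.

Given values at the external inputs, assign to each node the value of $F$ at its inputs. Let $\Phi(y_1,y_2,y_3)$ be the value at the apex $(0,0,0)$. Then $\Phi$ is also monotone and commutes with affine maps.

Since $\theta<1/3$, there is $\lambda>1$ with $\mu:=1+\theta(\lambda-1)<\lambda^{1/3}$. The positive function
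$$\lambda^{\,i_1-E/3}\,\mu^{\,E-i_1-i_2-i_3}$$
satisfies the same recursion. It is at least 1 on the triples identified with input 1. By monotonicity,
$$\Phi(1,0,0)\le\eta:=(\mu\lambda^{-1/3})^E,$$
and the same argument applies to the other two inputs. By the affine property, $\Phi(0,y,y)=y-y\,\Phi(1,0,0)$. Hence, for $0\le y\le1$,
$$\Phi(0,0,1)\le\eta,\qquad \Phi(0,y,1)\ge(1-\eta)y,\qquad \Phi(y,0,1)\ge(1-\eta)y. \tag{11}$$
The number $\eta$ tends to 0 as $E\to\infty$.

### D.3 The lower bound

Let $J=N/2$, and let $s_0$ be the source. For $j=1,\dots,J$, layer $j$ consists of:

- two junctions $a_j$ and $b_j$, each having $s_{j-1}$ as its only input, and each joined to its own sink by a terminal edge of resistance 1;
- a pyramid with external inputs $a_j,b_j,s_0$, whose apex is $s_j$.

Number the junctions $1,2,\dots$ so that each comes after its inputs. Join junction $i$ to each of its inputs by an edge of resistance $\sigma^{-ni}$. Parallel edges may be merged. A sink attached to junction $i$ has demand $\sigma^i$, and its *rate* is its flow divided by $\sigma^i$.

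Fix an ON/OFF state and let $\sigma\to0$. Edges from junction $i$ to later junctions carry flow $O(\sigma^{i+1})$. The balance at $i$ therefore reads
$$\sum_{u\text{ an input of }i}\psi(h_u-h_i)=x_i+O(\sigma),$$
where $x_i$ is the rate of the attached sink, or 0 if there is none. At a junction with an open sink, $h_i=(\sigma^ix_i)^n\to0$. By induction on $i$, all heads converge, and the limits are as follows.

- The head at $a_j$ is 0 if its sink is open, and equals the head at $s_{j-1}$ otherwise. The same holds for $b_j$.
- The head at $s_j$ is $\Phi(h_{a_j},h_{b_j},1)$.
- An open sink in layer $j$ has rate $h_{s_{j-1}}^{1/n}$.

Let $0<\delta<1/J$. By (11), we may choose $E$ large and then $\sigma$ small so that every ON/OFF state has three properties:

(a) Every rate is at most $1+\delta$.

(b) If no layer has both sinks open, every open sink has rate at least $1-\delta$.

(c) If both sinks of layer $j$ are open, the sinks of layer $j+1$ have rates at most $\delta$.

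Serve the sinks at all the $a_j$ first, closing each when its demand is met, and then those at all the $b_j$. By (b), $t_d\le2/(1-\delta)$.

In selfish operation, let $T_j$ be the first time at which a sink of layer $j$ closes, and put $T_0=0$. By (a) and (c),
$$1\le\delta T_j+(1+\delta)\max(T_{j+1}-T_j,\,0),\qquad 0\le j<J.$$
Either $t_s\ge J$, or every $T_j<J$ and hence $T_{j+1}-T_j\ge(1-\delta J)/(1+\delta)$. In both cases $t_s\ge J(1-\delta J)/(1+\delta)$. Letting $\delta\to0$ shows that the supremum of $\mathbf P$ is at least $J/2=N/4$. This completes the proof of Theorem 4. ∎
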